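# The Number of Mass Points in Constant Envelope MIMO Signaling at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real $n\times n$ Gaussian channel, $n\ge2$, with a fixed invertible matrix and an input of constant norm $R$ is considered. Its capacity is $(n-1)\ln R+O(1)$. It is shown that, for large $R$, the support of the capacity-achieving input nevertheless has at least $cR^{2(n-1)}$ points. For every fixed $\beta>0$, the smallest constellation that comes within $e^{-\beta R^2}$ of capacity has $\Theta(R^{2(n-1)})$ points. For $2\times2$ channels whose condition number exceeds an absolute constant, a matching upper bound is proved for the capacity-achieving input itself. That input therefore has $\Theta(R^2)$ mass points as $R\to\infty$, in contrast with the exponent $4/3$ of the scalar peak-limited channel.

## I. Introduction

Smith [1] proved that a finite constellation achieves the capacity of the scalar Gaussian channel with peak amplitude $A$. For the quadrature channel [2] and the identity MIMO channel [3], finitely many concentric spheres take the place of the points. In [4], the size of Smith's constellation was placed between the orders $A$ and $A^2$. The order $A^{4/3}$ was predicted in [5] and proved as a lower bound in [6]. It was established with its exact constant in [7] and [8].

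Much less is known for a non-identity channel matrix, where the general results confine the support only to lower-dimensional sets [9]. Rassouli and Clerckx [10] studied inputs of constant norm $R$. They found $n-1$ degrees of freedom (DoF), and their main theorem states that the optimal input of the channel $\operatorname{diag}\{\lambda,1\}$, $\lambda>1$, has finitely many mass points. A corresponding statement for a small peak power appears in [11]. Both arguments are by contradiction and give no count. To our knowledge, the only available estimate is the entropy bound, which requires order $R^{n-1}$ points.

This paper shows that the exponent is at least twice as large, for every invertible matrix and every $n\ge2$. It is exactly twice as large for $2\times2$ channels with a sufficiently large condition number. The finiteness statements of [10] and [11] are not used.

The lower bound rests on the fact that an ellipsoid, unlike an interval, has no boundary. We construct a smooth input that satisfies the optimality condition on the whole ellipsoid up to an error $e^{-cR^2}$. The optimal input must then agree with it up to spatial frequency $cR$, which forces its points to be $O(1/R)$ apart. The upper bound requires showing that the error cannot be much smaller. The obstruction lies at the center of curvature of a vertex of the ellipse. There, a complex zero of the output density makes a contribution that nothing else can cancel.

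Several ingredients come from earlier work. Bounding masses through exponential accuracy and band-limited test functions is the approach of [6]. Counting mass points as zeros of an analytic function follows [4]. Moment matching is used as in [12] and [13], which treat the scalar case. The linearized problem is inverted by a contour method from analytic microlocal analysis [14], inside a Newton iteration on shrinking domains [15].

Section II gives the model, and Section III states two theorems. They are proved in Sections IV and V. Section VI gives their asymptotic consequences, and Section VII concludes.

## II. System model

The channel is
$$\mathbf Y=\mathbf H\mathbf X+\mathbf W,\qquad \|\mathbf X\|=R,$$
where $\mathbf H\in\mathbb R^{n\times n}$ is invertible and $\mathbf W\sim N(0,\mathbf I_n)$ is independent of $\mathbf X$. Put $d=n-1$. An input is identified with the law $P$ of $\mathbf H\mathbf X$ on the ellipsoid $\mathcal E=\{\mathbf Hx:\|x\|=R\}$. Its mutual information is $I(P)$, and the capacity is $\mathsf C(R)=\max_P I(P)$.

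Let $\phi$ be the noise density. For a finite measure $\mu$, let $p_\mu=\phi*\mu$. For positive $\mu$, define
$$U_\mu(x)=\tfrac12\ln(2\pi e)+\int\phi(y-x)\ln p_\mu(y)\,dy .$$
Up to sign and an additive constant, this is the marginal entropy density. If $\mu=mP$, then
$$D\big(\phi(\cdot-x)\,\|\,p_P\big)=\ln m-\tfrac d2\ln(2\pi e)-U_\mu(x).\tag{1}$$

We use the following standard facts [1], [9]. The optimal input $P^*$ exists and is unique, so it has the symmetries of $\mathcal E$. For $P=P^*$, the divergence in (1) equals $\mathsf C(R)$ on the support. The cardinality of that support, possibly infinite, is denoted by $N(R)$.

For complex vectors, $z^2=\sum z_i^2$ and $|z|$ is the Euclidean norm. The total variation of a measure $\nu$ is $\|\nu\|$, and its Fourier transform is $\hat\nu$. The positive constants $c$ and $C$ may change from line to line.

## III. Main results

**Theorem 1.** Let $n\ge2$, let $\mathbf H$ be invertible, and let $\beta>0$. There are constants $c,C,C_*$, depending on $\mathbf H$ and $\beta$, such that the following holds for all sufficiently large $R$.

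(i) Every input with $I(P)\ge\mathsf C(R)-e^{-\beta R^2}$ satisfies
$$cR^{-2(n-1)}\le P\{x:|x-x_0|\le C_*/R\}\le CR^{-2(n-1)}\qquad\text{for all }x_0\in\mathcal E .$$
Hence its support has at least $R^{2(n-1)}/C$ points. In particular, $N(R)\ge R^{2(n-1)}/C$.

(ii) Some input with at most $CR^{2(n-1)}$ mass points satisfies $I(P)\ge\mathsf C(R)-e^{-\beta R^2}$.

**Theorem 2.** There are absolute constants $\lambda_0$ and $C$ such that, for $\mathbf H=\operatorname{diag}\{\lambda,1\}$ with $\lambda\ge\lambda_0$ and all $R\ge R_0(\lambda)$,
$$c(\lambda)R^2\le N(R)\le C\lambda^2R^2 ,$$
where $c(\lambda)>0$.

By rotation and scaling, Theorem 2 covers every invertible $2\times2$ matrix with condition number at least $\lambda_0$. The proof does not give a numerical value for $\lambda_0$.

## IV. Proof of Theorem 1

We first solve $U=0$ with exponential accuracy on a nearly flat piece of a surface. We then show that any other nearly uniform solution differs from this one only at high frequencies, and finally we join the pieces. In Propositions 1–4, constants depend only on $n$ unless stated otherwise.

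Fix a smooth even function $0\le\chi\le1$ that equals one for $|x|\le1/2$ and vanishes for $|x|\ge1$. Put $\chi_r(x)=\chi(x/r)$.

**Proposition 1.** Let $F$ be holomorphic on $\{|\operatorname{Re}x|<2r,\ |\operatorname{Im}x|<2\ell\}\subset\mathbb C^d$, where $\ell\le r$. Suppose that $|F|\le A$ for $|\operatorname{Im}x|\le\ell$, and that $|F|\le B$ for $|\operatorname{Re}x|\ge r/4$. Then
$$|\widehat{\chi_rF}(\xi)|\le Cr^d\big(Ae^{-\ell|\xi|}+B(1+\ell|\xi|)^{-d-1}\big).\tag{2}$$
Consequently, if $\hat\nu=0$ for $|\xi|\le\Omega$, then
$$\Big|\int\chi_rF\,d\nu\Big|\le C(r/\ell)^d\|\nu\|\big(Ae^{-\ell\Omega/2}+B\big).\tag{3}$$

*Proof.* Put $\omega=\xi/|\xi|$ and $J(s)=\int\chi_r(x)F(x-is\omega)e^{-i\xi\cdot x-s|\xi|}dx$. Then $J(0)$ is the required transform, and $|J(\ell)|\le Cr^dAe^{-\ell|\xi|}$. The derivative $J'(s)$ is the same integral with $i\omega\cdot\nabla\chi_r$ in place of $\chi_r$. Integration by parts and Cauchy's estimates bound it by $Cr^{d-1}B(1+\ell|\xi|)^{-d-1}$. This proves (2), and Fourier inversion gives (3). ∎

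### A. A local solution

An *$(\varepsilon,\varrho)$-patch* is a graph $X(x)=(x,\Gamma(x))$ in orthonormal coordinates. Here $\Gamma$ is holomorphic for $|x|<\varrho$ and real for real $x$, with $\Gamma(0)=0$ and $|\nabla\Gamma|\le\varepsilon$. Throughout, $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$, and $\varrho$ is large. Measures on the graph are written in the coordinate $x$. The symbols $p_f$ and $U_f$ refer to the measure $f\,dx$ on $|x|<\varrho/4$.

For complex $y=(y',y_n)$ with $|y|\le\varrho/2$, the equation $x=y'+(y_n-\Gamma(x))\nabla\Gamma(x)$ has a holomorphic solution $x=\pi(y)$, by the contraction principle. This is the critical point of $(y-X(x))^2/2$. Denote the critical value by $\Delta(y)$. For real $y$, it is half the squared distance to the graph.

Both $\Delta$ and $\nabla\Delta$ vanish on the graph. By Cauchy's estimates, the Hessians of $(y-X(x))^2/2$ and $\Delta$ differ by $O(\varepsilon)$ from their values in the flat case $\Gamma=0$. Their third derivatives are $O(\varepsilon/\varrho)$.

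Let $f$ be holomorphic with $|f-1|\le\varepsilon_0$, and let $C\le\tau\le c\varrho$. With real integration variables $s\in\mathbb R^d$ and $t\in\mathbb R^n$, define
$$a_\tau[f](y)=(2\pi)^{-d/2}\int_{|s|\le\tau}e^{\Delta(y)-(y-X(\pi(y)+s))^2/2}f(\pi(y)+s)\,ds,$$
$$U_\tau[f](x)=\frac12+\int_{|t|\le\tau}\phi(t)\,\big(\ln a_\tau[f]-\Delta\big)(X(x)+t)\,dt,$$
$$K_\tau u(x)=\int_{|t|\le\tau}\phi(t)\,\frac{a_\tau[u]}{a_\tau[f]}(X(x)+t)\,dt .$$
These functions are holomorphic. The last two involve $f$ and $u$ only within distance $C\tau$ of $x$.

The exponent in $a_\tau$ is $-|s|^2/2+O(\varepsilon|s|^2)$, so $a_\tau[f]$ is close to one. For $\tau\le\tau'\le c\varrho$ and small $u$, it follows that
$$\begin{gathered}U_\tau[1]=O(\varepsilon+e^{-\tau^2/3}),\qquad U_{\tau'}[f]-U_\tau[f]=O(e^{-\tau^2/3}),\\ U_\tau[f+u]=U_\tau[f]+K_\tau u+O(\sup|u|^2).\end{gathered}\tag{4}$$
For real $|x|\le\varrho/8$, only Gaussian tails have been omitted. Thus $U_f(X(x))=U_\tau[f](x)+O(e^{-\tau^2/3})$.

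Write $|v|_{x,r}$ for the supremum of $|v|$ on the complex ball with center $x$ and radius $r$.

**Proposition 2.** There is a linear operator $Q$ on holomorphic functions, which shrinks their domain by at most $C\tau$, such that
$$|K_\tau Qv(x)-v(x)|\le Ce^{-c\tau^2}|v|_{x,C\tau},\tag{5}$$
$$|Qv(x)|\le C\sum_{0\le j\le\tau^2}2^{-j}\int_{|s|\le\tau}e^{-(1-C\varepsilon)|s|^2/4}\,|v|_{x+is,\,4dj/\tau}\,ds.\tag{6}$$
These bounds hold for $|x|\le\varrho/3$, wherever $f$ and $v$ are defined within distance $C\tau$ of $x$.

*Proof.* Let $\Psi(x,x')$ be the critical value in $y$ of
$$\Phi(y,x,x')=\tfrac12(y-X(x))^2+\tfrac12(y-X(x'))^2-\Delta(y).$$
The Hessian in $y$ is $\operatorname{diag}\{2,\dots,2,1\}+O(\varepsilon)$. The function $\Psi$ and its gradient vanish at $x=x'$, so $\Psi=(x-x')^2/4+O(\varepsilon|x-x'|^2)$. Define
$$Q_0v(x')=(4\pi)^{-d/2}\int_{|s'|\le\tau}e^{\Psi(x'+is',x')}v(x'+is')\,ds'.$$
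Then $K_\tau Q_0v(x)$ is an integral of a constant multiple of $e^{\Psi(z,x')-\Phi}\,v(z)/a_\tau[f](y)$ over the contour
$$y=X(x)+t,\qquad x'=\pi(y)+s,\qquad z=x'+is'.$$

Introduce the coordinates
$$\zeta=z-x,\qquad\eta=-\int_0^1\nabla_1\Psi(x+\theta\zeta,x')\,d\theta,$$
and a Morse coordinate $w$ with $\Phi-\Psi(x,x')=w^2/2$. The last is obtained by taking the square root of the matrix in the second-order Taylor remainder. The exponent becomes $-\zeta\cdot\eta-w^2/2$. On the relevant ball of radius $C\tau$, the derivative of this holomorphic change of variables is within $O(\varepsilon)$ of the constant invertible matrix of the flat case.

In the flat case, the contour is
$$\zeta=t'+s+is',\qquad\eta=\bar\zeta/4,\qquad w=\big((t'-s)/\sqrt2,\ t_n\big).$$
In general, it differs from this by $O(\varepsilon|(t,s,s')|)$. Along the straight homotopy between the two contours, the real part of the exponent is at most $-c|(t,s,s')|^2$. Stokes' theorem, followed by integration over real $|w|\le\tau$, gives
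$$K_\tau Q_0v(x)=(4\pi)^{-d}\!\int_{|\zeta|\le\tau}\!e^{-|\zeta|^2/4}\,b(x,\zeta,\bar\zeta/4)\,v(x+\zeta)\,d^{2d}\zeta+O(e^{-c\tau^2}|v|_{x,C\tau}).$$
Here $b(x,\zeta,\eta)$ is holomorphic. Comparison with the flat case shows that $|b-1|\le1/4$ for $|\zeta|,|\eta|\le\tau$.

With $b$ replaced by one, the integral equals $(1-O(e^{-c\tau^2}))v(x)$ by the mean value property. Expand $(b-1)v(x+\zeta)$ into parts that are homogeneous in $\zeta$ and in $\eta$. Only the parts of bidegree $(m,m)$ survive the integration. Denote their contributions by $R_mv(x)$.

Put $r_m=\min(4dm,\tau^2)/\tau$. The $2m$-th moment of the truncated Gaussian is at most $(\tau r_m)^m$. Cauchy's estimate on $|\zeta|\le r_m$, $|\eta|\le\tau$ therefore gives
$$|R_mv(x)|\le4^{-m-1}|v|_{x,r_m}.$$
Define $W_0=1$ and $W_j=-\sum_{m<j}R_mW_{j-m-1}$. By induction, $|W_jv(x)|\le2^{-j}|v|_{x,4dj/\tau}$. For $W=\sum_{j\le\tau^2}W_j$,
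$$\Big(1+\sum_mR_m\Big)Wv-v=\sum_{j\le\tau^2<j+m+1}R_mW_jv=O(2^{-\tau^2}|v|_{x,C\tau}).$$
Hence $Q=Q_0W$ satisfies (5) and (6). ∎

**Proposition 3.** For sufficiently small $\varepsilon$ and $\varrho\ge\varrho_0(\varepsilon)$, there is a function $f$, holomorphic for $|x|<\varrho/4$ and real for real $x$, such that $|f-1|\le C\varepsilon$ and
$$|U_f(X(x))|\le e^{-c\varrho^2}\qquad\text{for real }|x|\le\varrho/8 .$$

*Proof.* Fix $0<\alpha\le\min(c,1/6)$, with $c$ as in (5). Put $e_k=e^{-\alpha\tau_k^2}$ and $\tau_{k+1}^2=\frac32\tau_k^2$. Choose $\tau_0$ so that $e_0$ is a large constant multiple of $\varepsilon$. By (4), $f_0=1$ satisfies $|U_{\tau_0}[f_0]|\le e_0$ for $|x|<\varrho/3$.

Given $f_k$ with $|U_{\tau_k}[f_k]|\le e_k$, let $u=-QU_{\tau_k}[f_k]$, where $Q$ is formed with $f_k$ and $\tau_k$. Replace $u(x)$ by $(u(x)+\overline{u(\bar x)})/2$. This is harmless because $K_\tau$ commutes with conjugation. Put $f_{k+1}=f_k+u$. By (4)–(6),
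$$|u|\le Ce_k,\qquad|U_{\tau_{k+1}}[f_{k+1}]|\le Ce_k^2\le e_{k+1}.$$
After $k$ steps, the radius has decreased by at most $C\tau_k$, and $|f_k-1|\le C\varepsilon$. Stop when $\tau_k$ reaches a small fixed multiple of $\varrho$. ∎

### B. Local uniqueness

A positive measure $\mu$ on $\mathbb R^n$ is called *$\varepsilon$-flat* over a patch if it has the following properties.

- Its total mass is at most $e^\varrho$.
- Inside the ball $|y|<\varrho/4$, it is carried by the graph.
- There, $|\int b\,d\mu-\int b\,dx|\le\varepsilon$ for every 1-Lipschitz function $b$ supported in a unit ball contained in $|x|<\varrho/5$.

**Proposition 4.** Let $\mu$ be $\varepsilon_0$-flat. Let $f$ be holomorphic for $|x|<\varrho/4$ and real for real $x$, with $|f-1|\le\varepsilon_0$. Suppose that $|U_\mu-U_f|\le e^{-\gamma\varrho^2}$ on the part $|x|\le\varrho/16$ of the real graph, and that $\varrho\ge\varrho_0(\gamma)$. Then $\mu=f\,dx+\nu_1+\nu_2$ on $|x|\le\varrho/100$, where $\nu_1$ and $\nu_2$ are signed measures on $\mathbb R^d$ with
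$$\hat\nu_1=0\ \text{ for }|\xi|\le c(\gamma)\varrho,\qquad\|\nu_1\|\le C\varrho^d,\qquad\|\nu_2\|\le e^{-c(\gamma)\varrho^2}.$$

*Proof.* Let $\nu$ be the restriction of $\mu-f\,dx$ to $|x|<\varrho/6$. Its variation on unit balls is bounded. Put $\delta=p_\mu/p_f-1$. For $r\le\varrho/32$, let $\mathcal T_r$ be the set of real $y$ within distance $\varrho/32$ of the graph with $|\pi(y)|\le r$. On this set,
$$\delta(y)=\int G_y\,d\nu+O(e^{-c\varrho^2}),\qquad G_y(x)=\frac{\phi(y-X(x))}{p_f(y)}.$$
The function $G_y$ is a bounded multiple of $\exp\big(-(x-\pi(y))^2/2+O(\varepsilon|x-\pi(y)|^2)\big)$. Flatness and a partition of unity give $|\delta|\le C\varepsilon_0$ on $\mathcal T_{\varrho/32}$.

We show that, for $C\le E\le c(\gamma)\varrho^2$,
$$|\delta|\le e^{-E}\text{ on }\mathcal T_r\quad\Longrightarrow\quad|\delta|\le e^{-3E/2}\text{ on }\mathcal T_{r-C\sqrt E}.\tag{7}$$

Put $\theta=1/100$ and $\tau=M\sqrt E$. For real $|x_0|\le r-C\sqrt E$ and $|\xi|^2\le8E$, let
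$$v(x)=v_{x_0,\xi}(x)=\exp\big(i\xi\cdot(x-x_0)-(x-x_0)^2/2T\big).$$
Here $T$ and $M$ are large constants. On the ball appearing in (6), for real $x$,
$$\ln|v|\le|\xi||s|+|s|^2/T+j/2 .$$
Therefore $|Qv|\le Ce^{(1+\theta)|\xi|^2}$ at real points. Also, the right side of (5) is $O(e^{-c\tau^2/2})$.

Choose $C_1$ so that $|v|,|Qv|\le e^{-\tau^2}$ for real $|x-x_0|\ge C_1\tau$. Let $u$ equal $Qv$ for $|x-x_0|\le C_1\tau$ and zero elsewhere. Let $\mathcal B\subset\mathcal T_r$ be the real ball with center $X(x_0)$ and radius $4C_1\tau$, and put
$$Ku(x)=\int_{\mathcal B}\phi(y-X(x))\frac{p_u(y)}{p_f(y)}\,dy .$$
For $|x-x_0|\le2C_1\tau$, this differs from $K_\tau Qv$ by $O(e^{9E-\tau^2/3})$. Farther out, both $Ku$ and $v$ have Gaussian tails. For large $M$, it follows that the integral of $|Ku-v|$ against $|\nu|+dx$ is at most $e^{-20E}$. By Fubini's theorem,
$$\int v\,d\nu=\int_{\mathcal B}p_u\,\delta\,dy+O(e^{-10E}).$$

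For $x$ in the support of $u$, we have $|\ln(1+\delta(y))|\le C(1+|y-X(x)|^2)$ for all $y$. Hence
$$\int_{\mathcal B}p_u\ln(1+\delta)\,dy=\int u\,(U_\mu-U_f)\,dx+O(e^{-10E})=O(e^{-10E}).$$
Moreover,
$$\int_{\mathcal B}\frac{|p_u|^2}{p_f}\,dy=\int\bar u\,Ku\,dx\le Ce^{(1+\theta)|\xi|^2}.$$
Since $|\delta-\ln(1+\delta)|\le\delta^2$, the Cauchy–Schwarz inequality yields
$$\Big|\int v_{x_0,\xi}\,d\nu\Big|\le E^C\,e^{-2E+(1+\theta)|\xi|^2/2}.\tag{8}$$

Now take $y\in\mathcal T_{r-C\sqrt E}$ and $x_0=\pi(y)$. Cut off $F=G_y/v_{x_0,0}$ at distance $C\sqrt E$ from $x_0$. Fourier inversion writes $G_y$, up to a tail of size $e^{-10E}$, as a superposition of the functions $v_{x_0,\xi}$. Apply (2) with $\ell=\min(|\xi|,\sqrt{8E})$.

For $|\xi|^2\le8E$, the coefficients are at most $E^Ce^{-(1-\theta)|\xi|^2/2}$. The remaining coefficients have total integral at most $e^{-3E}$, and for them we use $|\int v\,d\nu|\le C$. Together with (8), this gives
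$$|\delta(y)|\le E^Ce^{-(2-8\theta)E}\le e^{-3E/2},$$
which proves (7).

For small $\varepsilon_0$, (7) can be iterated until $E$ has order $c(\gamma)\varrho^2$. The total loss of radius is $O(\sqrt E)$. At that stage, (8) gives $|\int v_{x_0,\xi}\,d\nu|\le e^{-E}$ for $|x_0|\le\varrho/64$ and $|\xi|^2\le E$.

Let $\omega$ be the indicator of $|x|\le\varrho/64$ convolved with the Gaussian density of variance $T$. Integration over $x_0$ shows that $|\widehat{\omega\nu}|\le C\varrho^de^{-E}$ for $|\xi|^2\le E$. Define $\nu_1$ by $\hat\nu_1=(1-\chi_{\sqrt E})\,\widehat{\omega\nu}$. Then $\omega\nu-\nu_1$ has an exponentially small density, and $1-\omega$ is exponentially small for $|x|\le\varrho/100$. This gives the decomposition. ∎

### C. The whole ellipsoid

**Proposition 5.** Fix $\mathbf H$, $\beta>0$ and a small $\varepsilon>0$. There is $\gamma>0$ such that, for large $R$, some number $m=(1+O(\varepsilon))\operatorname{Area}(\mathcal E)$ satisfies
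$$\mathsf C(R)=\ln m-\tfrac d2\ln(2\pi e)+O(e^{-\gamma R^2}).\tag{9}$$
Whenever $I(P)\ge\mathsf C(R)-e^{-\beta R^2}$, the measure $\mu=mP$ satisfies $|U_\mu|\le e^{-\gamma R^2}$ on $\mathcal E$. It also differs from surface measure by $O(\varepsilon)$ on every 1-Lipschitz function supported in a unit ball.

*Proof.* In tangent coordinates, every $z\in\mathcal E$ is the center of an $(\varepsilon,\varrho)$-patch with $\varrho=c(\mathbf H,\varepsilon)R$. Let $\mu_z$ be the measure given by Proposition 3.

Suppose that $|z-z'|\le\varrho/1000$. Apply Proposition 4 to $\mu_{z'}$ on the patch at $z$ with radius $\varrho/2$. The difference $F$ between the densities of $\mu_{z'}$ and $\mu_z$ is bounded and holomorphic for $|x|<\varrho/8$. It satisfies $F\,dx=\nu_1+\nu_2$ for $|x|\le\varrho/200$.

For $|x_0|\le\varrho/1000$, consider the Fourier transform of
$$\chi_{\varrho/500}(x-x_0)\,e^{-(x-x_0)^2/2}F(x).$$
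On half the spectral gap of $\nu_1$, it is $O(e^{-c\varrho^2})$, because the cutoff can be dropped and the transform of a Gaussian is Gaussian. Its integral over the other frequencies is $O(e^{-c\varrho^2})$ by (2), with $\ell$ a small multiple of $\varrho$. Fourier inversion gives $F(x_0)=O(e^{-c\varrho^2})$.

Join the measures $\mu_z$ by a partition of unity subordinate to balls of radius $\varrho/4000$. The resulting measure $\mu_0$ has density $1+O(\varepsilon)$. It equals $(1+O(e^{-c\varrho^2}))\mu_z$ within distance $\varrho/2000$ of each $z$. Hence $U_{\mu_0}=O(e^{-cR^2})$ on $\mathcal E$.

Write $\mu_0=mP_0$ with $P_0$ a probability measure. By (1), every input satisfies
$$I(P)=\ln m-\tfrac d2\ln(2\pi e)-D(p_P\|p_{P_0})+O(e^{-cR^2}).$$
This proves (9), and shows that $D(p_P\|p_{P_0})\le e^{-cR^2}$ for the inputs under consideration.

The output densities have bounded gradients, so Pinsker's inequality gives $\sup|p_\mu-p_{\mu_0}|\le e^{-cR^2}$. Thus $p_\mu/p_{\mu_0}$ is exponentially close to one within distance $c'R$ of $\mathcal E$. Elsewhere its logarithm is $O(R^2+|y|^2)$. The bound on $U_\mu$ follows.

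Finally, $\mu$ and $\mu_0$ have bounded mass on unit balls. As $R\to\infty$, every vague limit of translates of $\mu-\mu_0$ has zero Gaussian convolution and therefore vanishes. The Arzelà–Ascoli theorem gives the last assertion. ∎

*Proof of Theorem 1.* (i) Fix $\varepsilon$ small, and apply Propositions 3–5 on the patch centered at $x_0$. Let $k$ be a band-limited Schwartz function with $0\le k\le k(0)=1$. For a large constant $M$, the functions
$$b_-(x)=(1-4|x|^2)k(Mx),\qquad b_+(x)=2k(x/M)$$
have positive integrals. They satisfy $b_-\le\mathbf 1_{|x|\le1/2}$ and $b_+\ge\mathbf 1_{|x|\le1}$.

Put $r=C_*/R$, with $C_*$ so large that the spectra of $b_\pm(x/r)$ lie in the spectral gap of $\nu_1$. The rapid decay of $b_\pm$ then gives
$$\int_{|x|\le\varrho/100}b_\pm(x/r)\,d\mu=r^d\Big(f(0)\int b_\pm+o(1)\Big).$$
The ball of radius $r$ about $x_0$ therefore has $\mu$-measure of order $R^{-d}$. Since $m$ has order $R^d$, (i) follows.

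(ii) The polynomials of degree at most $2D$, restricted to $\mathcal E$, form a space of dimension $O(D^d)$. By Carathéodory's theorem, some input $P$ with $O(D^d)$ points has the same moments as $P^*$ up to degree $2D$.

Write $\phi(y-x)=\phi(y)e^{x\cdot y-|x|^2/2}$. For $|y|\le M_1R$, the exponent is at most $M_2R^2$ in modulus. Take $D=\lceil MR^2\rceil$ with $M$ large. Taylor's formula gives $|p_P-p_{P^*}|\le\phi(y)e^{-(\beta+1)R^2}$ in this region.

The logarithms of both densities are $O(R^2+|y|^2)$. For large $M_1$, the region $|y|>M_1R$ contributes at most $e^{-(\beta+1)R^2}$ to either entropy. The output entropies therefore differ by $O(R^2e^{-(\beta+1)R^2})$. ∎

## V. Proof of Theorem 2

The lower bound is part of Theorem 1. The upper bound is proved by contradiction. Too many mass points would make $U$ extremely small at complex points of the ellipse. We evaluate $U$ at one such point and find that it is not.

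### A. Reduction to a vertex

Let $\mu$ be the multiple of $P^*$ for which $U_\mu=0$ on the support. It differs from the multiple in Proposition 5 by a factor $1+o(1)$. The function $U_\mu$ is entire and satisfies
$$|U_\mu(x)|\le C(\lambda^2R^2+|x|^2)e^{|\operatorname{Im}x|^2/2}.$$
Hence $U_\mu(\lambda R\cos\vartheta,R\sin\vartheta)$ is bounded by $e^{C_0\lambda^2R^2}$ for complex $|\vartheta|\le5\pi$, with $C_0$ absolute.

If this function has $N$ zeros in $[-\pi,\pi]$, dividing them out and using the maximum principle improves the bound by a factor $2^{-N}$ on $|\vartheta|\le\pi$. Thus $N(R)>2(C_0+1)\lambda^2R^2$ implies
$$|U_\mu(\lambda R\cos\vartheta,R\sin\vartheta)|\le e^{-R^2}\qquad\text{for complex }|\vartheta|\le\pi.\tag{10}$$

If the theorem fails, then (10) holds along a sequence $\lambda\to\infty$, with $R$ as large as we wish for each $\lambda$. We choose $R$ so that $R/\lambda\ge e^\lambda$, and so that Proposition 5 applies with $\varepsilon\to0$. All assertions below concern sufficiently late terms of this sequence.

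The radius of curvature at the vertex $(\lambda R,0)$ is $R/\lambda$. Put the origin at the corresponding center of curvature, and divide lengths and masses by $R/\lambda$. Set
$$h=\lambda^2/R^2\to0,\qquad\kappa=1/\lambda\to0.$$
The ellipse now consists of the points $(1-t,s)$ with $s^2=2t-\kappa^2t^2$. The total mass of $\mu$ is at most $1/h$, and the right side of (10) is $e^{-\lambda^2/h}$.

In the new variable, $\sqrt{2\pi e}\,p_\mu$ becomes
$$G(y)=C h^{-1/2}e^{-((y_1-1)^2+y_2^2)/2h}\,g(y),$$
where
$$g(y)=\int e^{-\psi_y/h}d\mu,\qquad\psi_y=\tfrac12(1-\kappa^2)t^2+y_1t-y_2s .$$
By symmetry, $g$ is even in $y_2$. For bounded $t$ and $y$, the phase $\psi_y$ tends to $s^4/8+y_1s^2/2-y_2s$.

Propositions 3 and 4, applied with a fixed small $\varepsilon$ and with (10), give decompositions
$$\begin{gathered}\mu=f\,dx+\nu_1+\nu_2\ \text{ on }|x|\le2r,\\ \hat\nu_1=0\ \text{ for }|\xi|\le\gamma r/h,\qquad\|\nu_1\|\le1/h,\qquad\|\nu_2\|\le e^{-\gamma r^2/h}.\end{gathered}\tag{11}$$
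Here $\gamma\in(0,1/2]$ is absolute, and $f$ is holomorphic with $|f-1|\le1/2$ for $|x|<3r$. Both $r$ and $\gamma$ may be decreased. Uniformly for base points with bounded $t$, (11) is available in two coordinates.

- It holds in the tangential coordinate, with a small fixed $r$.
- It holds in the coordinate $x=t-t_0$ on the arc $s>0$, with $r=\sqrt{t_0}/200$, when $t_0$ exceeds an absolute constant. Indeed, the slope of this arc is $O(t_0^{-1/2})$ for complex $|x|\le\sqrt{t_0}$, and the other arc is at distance at least $\sqrt{t_0}$.

### B. Zero-free regions of the output density

**Proposition 6.** Assume (11). Let $\psi$ and $b$ be holomorphic for $|x|<3r$, with
$$|\psi''-\Lambda|\le\Lambda/10,\qquad\Lambda\ge\gamma,\qquad|\psi'(0)|\le\gamma r/40,\qquad\tfrac12\le|b|\le2 .$$
Let $x_c$ be the critical point of $\psi$. As $h\to0$, uniformly for $r$ and $\Lambda$ in compact subsets of $(0,\infty)$,
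$$\int\chi_r\,b\,e^{-\psi/h}d\mu=(1+o(1))\,b(x_c)f(x_c)\sqrt{\frac{2\pi h}{\psi''(x_c)}}\;e^{-\psi(x_c)/h}.$$

*Proof.* Put $\ell=\gamma r/(20\Lambda)\le r/20$. The critical point exists by contraction, with $|x_c|\le\ell$. Moreover,
$$\operatorname{Re}\big(\psi(x)-\psi(x_c)\big)\ge\Lambda\big(0.45|\operatorname{Re}(x-x_c)|^2-0.55|\operatorname{Im}(x-x_c)|^2\big).$$
Apply (3) to $F=b\,e^{-(\psi-\psi(x_c))/h}$. We may take $A=2e^{2.2\Lambda\ell^2/h}$ and $B=2e^{-\Lambda r^2/(200h)}$, whereas $\ell\Omega/2=10\Lambda\ell^2/h$. The contribution of $\nu_1$ is therefore exponentially small. So is that of $\nu_2$, since $A\|\nu_2\|$ is exponentially small. For $f\,dx$, move the contour through $x_c$ and apply Laplace's method. ∎

For real $(u,y_2)$, put $\sigma=|u|+|y_2|^{2/3}$. Let $s_0\ge0$ be the largest real root of $s^3/2+us=|y_2|$. Define
$$\mathcal P(Y,q)=\int_{\mathbb R}e^{-s^4/8-Ys^2/2+qs}\,ds,$$
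which is a form of Pearcey's integral [16].

**Proposition 7.** There are absolute constants $M_0,c_1,s_*$, and a nonincreasing function $c(S)\in(0,1]$, such that the following holds for every fixed $S\ge1$.

(a) If $\sigma\le S$ and $s_0\ge s_*$, then $g(\cdot,y_2)$ has no zero in the disc $|y_1-u|\le c_1s_0$.

(b) If $M_0\sqrt h\le\sigma\le S$, it has no zero in the disc $|y_1-u|\le c(S)\sigma$.

(c) With $f$ as in (11) at the vertex, $h^{-1/4}g(h^{1/2}Y,h^{3/4}q)/f(0)\to\mathcal P(Y,q)$ locally uniformly on $\mathbb C^2$.

*Proof.* For real $y_2\ge0$, reflection writes $g$ as an integral over $s\ge0$ with the extra factor $b=1+e^{-2y_2s/h}$, where any masses at $s=0$ are halved. This factor satisfies $1/2\le|b|\le2$ for $|\arg s|\le\pi/4$.

(a) Use the coordinate $t-t_0$, with $t_0=s_0^2/2$. Then
$$\psi_y''=1-\kappa^2+y_2/s^3,\qquad\psi_y'(t_0)=y_1-u+o(1).$$
Proposition 6 applies with $\Lambda=\psi''_y(t_0)\ge1/2$ whenever $|y_1-u|\le\gamma r/80$. Since $\operatorname{Re}\psi_y$ is convex in $t$ on the whole arc, the rest of the arc contributes exponentially less. Hence $g\ne0$.

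(b) Fix a real point $(u,y_2)\ne0$ with $y_2\ge0$. If $s_0>0$, the limiting phase exceeds its value at $s_0$ by
$$(s-s_0)^2\Big(\frac{(s+s_0)^2}8+\frac{y_2}{2s_0}\Big).$$
It therefore has a unique minimum on $s\ge0$, which is nondegenerate. If $s_0=0$, then $y_2=0$ and $u>0$. In that case it has a unique nondegenerate minimum on $\mathbb R$, and we do not reflect.

In both cases, Proposition 6 applies in the tangential coordinate, with small $r$ and $\gamma$, for all nearby complex $y_1$ and real $y_2\ge0$. The rest of the curve is negligible, because the minimum is unique and $\operatorname{Re}\psi_y\ge t^2/4-C$. Compactness proves (b) for $\sigma_0\le\sigma\le S$, for every fixed $\sigma_0>0$.

For small $y$, use (11) at the vertex, where $x=s$. Let $\ell$ be a small constant. For complex $|y|\le\ell^4$, the function $e^{-\psi_y/h}$ satisfies the hypotheses of Proposition 1 with $A=e^{C\ell^4/h}$ and $B=e^{-cr^4/h}$. By (3),
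$$g(y)=\int\chi_r\,e^{-\psi_y/h}f\,ds+O(e^{-c/h}),\tag{12}$$
with $c$ absolute. Since $g$ is even in $y_2$, we may take $f$ even.

Rescale $s,y_1,y_2$ by $\sigma^{1/2},\sigma,\sigma^{3/2}$. The integral in (12) becomes one of the type just treated, with $\sigma=1$, with $\nu_1=\nu_2=0$, and with $h$ replaced by $h/\sigma^2\le M_0^{-2}$. For large $M_0$ and $|y_1-u|\le c\sigma$, its modulus is therefore at least $h^{1/4}e^{-C\sigma^2/h}$. This exceeds the error in (12) when $\sigma\le\sigma_0$ and $\sigma_0$ is small.

(c) Rescale $s$ by $h^{1/4}$ in (12) and use dominated convergence. ∎

### C. The dominant zero

**Proposition 8.** Let $\mathcal Z=\{(Y,q):q\in\mathbb R,\ \operatorname{Im}Y>0,\ \mathcal P(Y,q)=0\}$. For every sufficiently small $\theta>0$, the function $\operatorname{Im}Y+\theta\operatorname{Re}Y$ has a unique minimizer on $\mathcal Z$. It has the form $(Y_*,0)$, where $Y_*$ is a simple zero of $\mathcal P(\cdot,0)$. The nearby zeros are $Y=Y_*+q^2+O(q^4)$.

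*Proof.* Differentiation and integration by parts give
$$\mathcal P_Y=-\tfrac12\mathcal P_{qq},\qquad\mathcal P_{qqq}+2Y\mathcal P_q=2q\mathcal P.\tag{13}$$
Since $\mathcal P(Y,\cdot)\not\equiv0$, the values $\mathcal P,\mathcal P_q,\mathcal P_Y$ cannot vanish together. As $\mathcal P$ is even in $q$, the zeros of $\mathcal P(\cdot,0)$ are simple.

Rotating the contour by $-\frac16\arg Y$ shows that $\mathcal P\sim\sqrt{2\pi/Y}$ as $Y\to\infty$ in $\operatorname{Re}Y\ge0$, uniformly for bounded $q$. Thus $\mathcal P(\cdot,0)$ is not the exponential of a polynomial. It has finite order, so it has zeros by Hadamard's theorem. For real $q$, the zeros are nonreal and occur in conjugate pairs.

We next show that zeros cannot arrive from infinity as $q$ varies. Consider a zero with $q>0$, $\operatorname{Re}Y\le0$ and $|Y|\ge5q^2$. Put $F=\mathcal P(Y,\cdot)$. Since $F'(0)=0$, (13) gives, with norms in $L^2(0,q)$,
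$$F''(q)\overline{F'(q)}=\|F''\|^2-2Y\|F'\|^2+2\int_0^q xF(x)\overline{F'(x)}\,dx .$$
Since $F(q)=0$, we have $\|F\|\le q\|F'\|$. Hence
$$|F''(q)F'(q)|\ge\tfrac12\big(\|F''\|^2+2|Y|\,\|F'\|^2\big)\ge\sqrt{|Y|/2}\;|F'(q)|^2 .$$
The middle expression is positive. Such a zero is therefore simple, and its velocity $dY/dq=2F'/F''$ is $O(|Y|^{-1/2})$. Consequently, every zero at a parameter $q>0$ can be followed continuously back to a zero at $q=0$.

Let $Y(q)$ be such a path in the upper half-plane, and put $w=Y'$. As long as the zero is simple, differentiating $\mathcal P(Y(q),q)=0$ twice and using (13) gives
$$w'=2+Yw^2+\tfrac12qw^3,\qquad w(0)=0 .$$
Thus $w=2q+\frac43Y(0)q^3+O(q^5)$, and $\operatorname{Im}w>0$ for small $q>0$. Positivity persists by Gronwall's inequality, because
$$(\operatorname{Im}w)'=(\operatorname{Re}w)^2\operatorname{Im}Y+O(|\operatorname{Im}w|).$$

Suppose that the path first meets a multiple zero at $q_1$. By Puiseux's theorem, $w$ has a finite or infinite limit there. A finite limit would give $\mathcal P=\mathcal P_Y=\mathcal P_q=0$, which is impossible. Otherwise $z=-1/w$ tends to zero. But $z'=2z^2+Y+qw/2$ shows that the positive quantity $\operatorname{Im}z$ is increasing near $q_1$, which is again impossible. Hence $\operatorname{Im}Y(q)$ is strictly increasing for $q>0$ along every path.

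By Proposition 7(b), (c) and Hurwitz's theorem, $\operatorname{Im}Y\ge c(|\operatorname{Re}Y|+|q|^{2/3})$ on $\mathcal Z$ outside a compact set. Minimizers therefore exist for small $\theta$. As $\theta\to0$, they approach the finitely many zeros of $\mathcal P(\cdot,0)$ with the least positive imaginary part. Near each of these, $Y(q)=Y(0)+q^2+O(q^4)$, so both the real and the imaginary part increase with $|q|$. The unique minimizer is the leftmost of these zeros. ∎

### D. The contradiction

Let $A$ and $V$ be large constants, and put $L=A\sqrt V$. Let $x'$ be a complex point of the ellipse with $x_1'=-L+iV$. Then $|x_2'|\le2\sqrt V$, and the parameter $\vartheta$ of this point tends to zero. By (10),
$$J:=\int_{\mathbb R^2}e^{(x'\cdot y-y^2/2)/h}\ln G(y)\,dy=2\pi h\,e^{x'^2/2h}\,U_\mu(x')=O(e^{-1/h}).\tag{14}$$
We show that $|J|\ge e^{-C/\sqrt h}$.

*Choice of the contour.* For real $y=(u,y_2)$, the real part of $x'\cdot y-y^2/2$ is at most
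$$\Xi=-Lu-\tfrac12u^2+2\sqrt V|y_2|-\tfrac12y_2^2 .$$
If $u\le0$, then $8\Xi/V\le4A^2+16$ and $s_0^2\ge\sigma/2$. If $u>0$ and $\Xi>0$, then $8\Xi/V\le16$ and $u<2|y_2|/A$. In the latter case, the equation defining $s_0$ gives $s_0\ge\min(A/4,|y_2|^{1/3})$. We can therefore fix $A$, and then $S_1$, independently of $V$, so that
$$\sigma>S_1,\ \ \Xi>0\quad\Longrightarrow\quad s_0\ge s_*,\quad c_1s_0\ge8\Xi/V+1.\tag{15}$$

Write $\Xi_+=\max(\Xi,0)$. Fix $V\ge20(A^2+5)$ so large that Proposition 8 holds with $\theta=L/V$, and that $4\Xi_+/V\le c(S_1)\sigma/4$ for $\sigma\le S_1$. Next fix $S_2>S_1$ so that $\Xi\le-1-|y|^2/4$ for $\sigma\ge S_2-1$. Put $c_2=c(S_2)/4$. For a large constant $M\ge M_0$, define
$$\eta(u,y_2)=\frac{4\Xi_+}V+\eta_1,\qquad\eta_1=c_2\min\big\{\max(\sigma,M\sqrt h),\ 1,\ (S_2-\sigma)_+\big\}.$$
On the contour $y_1=u+i\eta$,
$$\operatorname{Re}(x'\cdot y-y^2/2)\le\Xi-V\eta/2\le-|\Xi|-V\eta_1/2.\tag{16}$$

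By Proposition 7 and (15), the disc $|y_1-u|\le2\eta$ is free of zeros when $\sigma\ge M\sqrt h$. When $\sigma<M\sqrt h$, this disc lies in $|y_1|\le2M\sqrt h$.

*Moving the contour.* Write $y_2=h^{3/4}q$. For $|q|\le M^{3/2}$, list the zeros $z$ of $g(\cdot,y_2)$ in $|z|\le2M\sqrt h$, with multiplicity. For other $q$, take an empty list. By Proposition 7(c), the number of listed zeros is bounded, and each satisfies $|\operatorname{Im}z|\ge c\sqrt h$. Put $b_z=\pm iV/2$ according to the sign of $\operatorname{Im}z$. On the real line, write
$$\ln G=\ln\tilde G+\sum_z\int_z^{b_z}\frac{d\zeta}{y_1-\zeta},\qquad\tilde G=G\prod_z\frac{y_1-b_z}{y_1-z}.$$

The function $\tilde G$ has no zeros in the discs above and is bounded there by $e^{C/h}$. At their centers, $|\ln\tilde G|\le C(1+|y|^2)/h$. The Borel–Carathéodory inequality gives the same bound on the contour. We may thus move the integral of $\ln\tilde G$ to the contour. By (16), its total contribution to $J$ is
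$$O\big(h^{-1}e^{-c_2VM/(2\sqrt h)}\big).\tag{17}$$

For the remaining terms, move the line to $\operatorname{Im}y_1=V$. The integral on that line is $O(e^{-c/h})$. A zero in the lower half-plane leaves no residue. A zero $z=\sqrt h\,Y$ in the upper half-plane leaves
$$2\pi i\int_z^{iV/2}e^{(x_1'\zeta-\zeta^2/2)/h}d\zeta=-\frac{2\pi ih}{x_1'}(1+o(1))\,e^{x_1'Y/\sqrt h-Y^2/2}.$$
Up to the error (17), we obtain
$$J=-\frac{2\pi i\,h^{7/4}}{x_1'}\int_{|q|\le M^{3/2}}\sum_{\operatorname{Im}Y>0}(1+o(1))\exp\Big(\frac{x_1'Y}{h^{1/2}}+\frac{x_2'q}{h^{1/4}}-\frac{Y^2}2\Big)dq.\tag{18}$$

*Evaluation.* Note that $\operatorname{Re}(x_1'Y)=-V(\operatorname{Im}Y+\theta\operatorname{Re}Y)$. Take $M>|Y_*|$. By Propositions 7(c) and 8, there is a branch of zeros, even and analytic in $q$, with
$$Y_h(q)=Y_h(0)+(1+o(1))q^2+O(q^4),\qquad Y_h(0)\to Y_* .$$
For a small fixed $q_0$ and $|q|\le q_0$, it satisfies
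$$\operatorname{Re}\big(x_1'(Y_h(q)-Y_h(0))\big)\le-Lq^2/2.$$

Every other zero in (18), including those with $|q|\ge q_0$, satisfies $\operatorname{Re}(x_1'Y)\le\operatorname{Re}(x_1'Y_*)-c$. These zeros are negligible, because the term $x_2'q/h^{1/4}$ is $o(h^{-1/2})$.

On the main branch, substitute $q=h^{1/4}r$. By dominated convergence, (18) equals
$$-\frac{2\pi i\,h^2}{x_1'}\,e^{x_1'Y_h(0)/\sqrt h-Y_*^2/2}\Big(\int_{\mathbb R}e^{x_1'r^2+x_2'r}dr+o(1)\Big).$$
The last integral is $\sqrt{-\pi/x_1'}\;e^{-x_2'^2/(4x_1')}$, which is not zero.

Finally, take $M$ so large that $c_2VM/2>|x_1'Y_*|+1$. Then (17) is negligible, and $|J|\ge e^{-C/\sqrt h}$. This contradicts (14) and proves Theorem 2. ∎

## VI. Asymptotic behavior

**Corollary 1.** For every fixed invertible $\mathbf H$ with $n\ge2$, as $R\to\infty$,
$$\mathsf C(R)=\ln\operatorname{Area}(\mathcal E)-\tfrac{n-1}2\ln(2\pi e)+o(1),\qquad\ln N(R)\ge2\,\mathsf C(R)-O(1).$$

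*Proof.* Let $\varepsilon\to0$ in (9), and use Theorem 1(i). ∎

The capacity formula has the form familiar from the asymptotic optimality of Jeffreys' prior [17]. The bound on $N(R)$ differs from the scalar law, under which the logarithm of the support size is asymptotic to $4/3$ times the capacity.

**Corollary 2.** For $\mathbf H=\operatorname{diag}\{\lambda,1\}$ with fixed $\lambda\ge\lambda_0$, the optimal input satisfies, as $R\to\infty$,
$$H(\mathbf X^*)=2\,\mathsf C(R)+O(1),\qquad H(\mathbf X^*\mid\mathbf Y)=\mathsf C(R)+O(1).$$

*Proof.* By Theorem 1(i), every mass is $O(R^{-2})$. By Theorem 2, there are $O(R^2)$ masses. Hence $H(\mathbf X^*)=2\ln R+O(1)$, while $\mathsf C(R)=\ln R+O(1)$. ∎

## VII. Conclusion

For every invertible real $n\times n$ channel with $n\ge2$, the optimal constant envelope input was shown to have at least order $\mathrm{SNR}^{n-1}$ support points at high SNR. This is also the exact order needed to come within $e^{-\beta\,\mathrm{SNR}}$ of capacity, for any fixed $\beta>0$. For $2\times2$ channels with a sufficiently large fixed condition number, the optimal input has $\Theta(\mathrm{SNR})$ mass points.

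The upper bound for the exact optimizer has not been proved here for $1<\lambda<\lambda_0$ or for $n\ge3$. Some restriction on the matrix is necessary, since the optimal input of the identity channel is uniform on the sphere.
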